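# A short proof of uniform consistency for robust estimators of high order derivatives of regression functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boente and Rodriguez (2006) proved the strong uniform consistency of a bias-corrected kernel M-estimator of the derivative of order $\nu$ of a regression function. Their setting is a nearly equispaced fixed design with symmetric errors, a smooth bounded score and uniformly consistent preliminary estimators. We prove their theorem from one elementary lemma, an integration by parts and the chain rule. The proof needs no rate of convergence for the preliminary regression estimator, and it relaxes the condition linking the design to the bandwidth. The same lemma gives their asymptotic normality result under two additional conditions, one on the score and one on the design. An example shows that the second cannot be omitted.

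*AMS Subject Classification:* Primary 62G35, Secondary 62G08, 62G20.

*Key words and phrases:* Derivative Estimation, Kernel Weights, M-smoothers, Strong Uniform Consistency.

## 1 Introduction

Kernel estimators of the derivatives of a regression function go back at least to Schuster and Yakowitz (1979), for random designs, and to Gasser and Müller (1984), for fixed ones. They are needed, among other things, to compute plug-in bandwidths. Being linear in the responses, they are easily distorted by outliers.

Härdle and Gasser (1985) obtained a robust estimator of the first derivative by passing the residuals through a bounded score function. Boente, Fraiman and Meloche (1997) treated the second derivative. Beyond order two this construction is asymptotically biased. Boente and Rodriguez (2006), hereafter BR, found the correction, and their main result, Theorem 3.1, states that the corrected estimator is strongly uniformly consistent. Other robust estimators of derivatives, based on local polynomials, were studied by Welsh (1996).

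The proof in BR, the only one we know for general $\nu$, rests on five lemmas. It expands the random sum defining the estimator to order $\nu$ twice, first in the increments of the regression function and then in the error of the preliminary estimator. Each term and each remainder must then be controlled, and this step uses a rate of convergence for the preliminary estimator.

Neither expansion is needed. If the location $a$ and the scale $\sigma$ inside the score $\psi$ are held fixed, the sum is an ordinary linear estimator of a derivative, computed from the bounded responses $\psi((y_i-a)/\sigma)$. It therefore converges to the derivative of their mean function, and it does so uniformly in $(a,\sigma)$. The preliminary estimators can then be substituted by continuity, and the bias correction is read off from the chain rule.

The tools are classical. Uniformity over a family of transformed responses was used for M-smoothers by Härdle, Janssen and Serfling (1988); see also Einmahl and Mason (2005). Our lemma combines a grid argument with a Riemann sum estimate, as do Lemmas P.2 and P.4 of BR, the first of which follows Boente, Fraiman and Meloche (1997). The integration by parts is that of Gasser and Müller (1984). The form of the chain rule we use is known as Hoppe's formula (see Johnson, 2002). What we add is the observation that including the location among the parameters of the lemma makes the rest of the argument in BR unnecessary.

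Section 2 recalls the estimator and Section 3 states the consistency theorem. Section 4 is a complement on the limit distribution, and Section 5 contains some final comments. The proofs are collected in the Appendix. Statements quoted from BR refer to its preprint version.

## 2 The robust estimator of the derivative of order $\nu$

Fix $\nu\ge1$ and consider the model
$$y_i=\varphi(t_i)+u_i,\qquad 1\le i\le n,\tag{1}$$
with fixed design points $t_i\in[0,1]$ and errors of scale $\sigma_u>0$. Let $\widehat\varphi_{\rm R}$, $\widehat\sigma_u$ and $\widehat\varphi_{\rm R}^{(k)}$, $1\le k\le\nu-2$, be preliminary estimators of $\varphi$, $\sigma_u$ and $\varphi^{(k)}$. In BR, $\widehat\varphi_{\rm R}$ is a kernel M-estimator, but its form plays no role here.

Given a score $\psi$, kernels $K$ and $K_0$ and a bandwidth $h=h_n$, put
$$\widehat B(t)=\frac1{nh^{\nu+1}}\sum_{i=1}^nK^{(\nu)}\Big(\frac{t-t_i}h\Big)\,\psi\Big(\frac{y_i-\widehat\varphi_{\rm R}(t)}{\widehat\sigma_u}\Big),$$
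$$\widehat\lambda_j(t)=\frac1{nh}\sum_{i=1}^nK_0\Big(\frac{t-t_i}h\Big)\,\psi^{(j)}\Big(\frac{y_i-\widehat\varphi_{\rm R}(t)}{\widehat\sigma_u}\Big),$$
and write $\lambda_j(\sigma)=E\psi^{(j)}(u_1/\sigma)$. The bias correction involves
$$H_j(\nu,t)=\frac{d^\nu}{ds^\nu}[\varphi(s)-\varphi(t)]^j\Big|_{s=t}=\sum_{\substack{k_1+\dots+k_j=\nu\\ k_1,\dots,k_j\ge1}}\frac{\nu!}{k_1!\cdots k_j!}\,\varphi^{(k_1)}(t)\cdots\varphi^{(k_j)}(t),\tag{2}$$
where the second equality is Leibniz's rule. Thus $H_1(\nu,t)=\varphi^{(\nu)}(t)$, while for $j\ge3$ only derivatives of order at most $\nu-2$ occur. For $j\ge3$, let $\widehat H_j(\nu,t)$ be the same polynomial evaluated at the preliminary estimators. The estimator of BR is
$$\widehat\varphi_{\rm R}^{(\nu)}(t,h)=\widehat\sigma_u\,\frac{\widehat B(t)-\widehat C(t)}{\widehat\lambda_1(t)},\qquad \widehat C(t)=\sum_{\substack{3\le j\le\nu\\ j\text{ odd}}}\frac{\widehat\lambda_j(t)\,\widehat H_j(\nu,t)}{j!\,\widehat\sigma_u^{\,j}}.\tag{3}$$

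## 3 Consistency

Let $\mathcal I=[h,1-2h]$. The assumptions are numbered as in BR.

**C.1.** $0=t_0\le t_1\le\dots\le t_{n+1}=1$ and $\max_{1\le i\le n+1}|t_i-t_{i-1}-1/n|=O(n^{-\delta})$ for some $\delta>1$.

**C.2.** The errors $u_i$ are i.i.d. and symmetric about $0$.

**C.3.** $\varphi\in C^\nu[0,1]$.

**C.4.** $K$ and $K_0$ vanish outside $[-1,1]$ and have integral one. $K$ is $\nu$ times differentiable, with $K^{(j)}(\pm1)=0$ for $0\le j<\nu$. The functions $K^{(\nu)}$ and $K_0$ are Lipschitz.

**C.5.** $\sup_{t\in\mathcal I}|\widehat\varphi_{\rm R}^{(k)}(t)-\varphi^{(k)}(t)|\xrightarrow{a.s.}0$ for $1\le k\le\nu-2$.

**C.6.** $\sup_{t\in\mathcal I}|\widehat\varphi_{\rm R}(t)-\varphi(t)|\xrightarrow{a.s.}0$.

**C.7.** $h\to0$ and $nh^{2\nu+1}/\log n\to\infty$.

**C.8.** $\psi$ is odd and bounded.

**C.9.** $\psi$ is $\nu+1$ times differentiable, and $\psi^{(j)}(x)$ and $x\psi^{(j)}(x)$ are bounded for $1\le j\le\nu+1$.

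**C.10.** $\widehat\sigma_u\xrightarrow{a.s.}\sigma_u$.

**Theorem 3.1.** *Assume* **C.1** *to* **C.10**, $n^{\delta-1}h^\nu\to\infty$ *and* $\lambda_1(\sigma_u)\ne0$. *Then*
$$\sup_{t\in[h,1-2h]}\big|\widehat\varphi_{\rm R}^{(\nu)}(t,h)-\varphi^{(\nu)}(t)\big|\xrightarrow{a.s.}0.$$

**Remark 3.1.** This contains Theorem 3.1 of BR, whose hypotheses are stronger in the following respects.

- Their **C.6** asks for convergence on all of $[0,1]$, and also that $\sum_nP(\sup_{\mathcal I}|\widehat\varphi_{\rm R}-\varphi|>\epsilon_0h)<\infty$ for some $\epsilon_0>0$.
- They assume $n^{\delta-1}h^{\nu+1}\to\infty$ in place of $n^{\delta-1}h^\nu\to\infty$.
- They take $\psi$ to be strictly increasing.

Their remaining condition, $nh^{\nu+2}\to\infty$, follows from **C.7**.

## 4 Asymptotic Normality

Nothing in this section is needed for Theorem 3.1. Fix $t\in(0,1)$ and integers $k\ge\nu+2$ and $\ell\ge2$, and put $c_n=\sqrt{nh^{2\nu+1}}$.

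**N.1.** $\int v^jK(v)\,dv=0$ for $1\le j<k-\nu$, and $\int v^jK_0(v)\,dv=0$ for $1\le j<\ell$.

**N.2.** $\varphi$ is $r=\max(k,\ell)$ times differentiable on $[0,1]$, and $\varphi^{(r)}$ is continuous at $t$.

**N.3.** $c_n(\widehat H_j(\nu,t)-H_j(\nu,t))\xrightarrow{p}0$ for odd $j$ with $3\le j\le\nu$.

**N.4.** $\sqrt{nh}\,(\widehat\varphi_{\rm R}(t)-\varphi(t))=O_p(1)$.

**N.5.** $\widehat\sigma_u\xrightarrow{p}\sigma_u$.

**N.6.** $nh^{2\nu+1}\to\infty$, $nh^{2k+1}\to0$ and $nh^{2\nu+2\ell+1}\to0$.

**N.7.** (a) $\psi$ has bounded continuous derivatives up to order $\nu+\ell$. (b) $n^{3-2\delta}h^3\to0$.

**Theorem 4.1.** *Assume* **C.1**, **C.2**, **C.4**, **C.8**, **C.9**, **N.1** *to* **N.7** *and* $\lambda_1(\sigma_u)\neq0$. *Then*
$$c_n\big(\widehat\varphi_{\rm R}^{(\nu)}(t,h)-\varphi^{(\nu)}(t)\big)\xrightarrow{\mathcal D}N\Big(0,\ \sigma_u^2\,\frac{E\psi^2(u_1/\sigma_u)}{\lambda_1^2(\sigma_u)}\int\big(K^{(\nu)}\big)^2\Big).$$

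**Remark 4.1.** This is Theorem 4.1 of BR with two extra hypotheses. They require the derivatives in **N.7**(a) to be continuous but not all of them to be bounded, and they do not assume **N.7**(b). The latter is automatic when $\delta\ge3/2$, and so for equispaced designs. (In their **N.1** the $\ell$-th moment of $K_0$ is required both to vanish and not to vanish. We read the first requirement as applying to $j<\ell$.) The next example shows that the conclusion can fail without **N.7**(b).

**Example 4.1.** Take $\nu=1$, $k=3$, $\ell=2$, $t=1/2$, $\varphi(s)=s$, $\psi=\arctan$ and $h=n^{-1/5}$. Let the errors be standard normal, with $\widehat\sigma_u=\sigma_u=1$. Let $K=K_0$ be a smooth even density with support $[-1,1]$, and let $\widehat\varphi_{\rm R}$ be the kernel M-estimator with bandwidth $h$. Put $q(v)=K(v)+vK'(v)$ and, for large $n$, define the design by
$$\int_0^{t_i}p_n(s)\,ds=\frac i{n+1},\qquad p_n(s)=1+h\,q\Big(\frac{t-s}h\Big).$$
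All the other assumptions hold, with $\delta=6/5$, but $n^{3-2\delta}h^3=1$. The limit law is normal with mean $-\int q^2\ne0$.

## 5 Concluding Remarks

The proof of Theorem 3.1 shows why the preliminary regression estimator needs no rate. Its value at $t$ is a constant with respect to the variable of integration. The factor $h^{-\nu}$ in $\widehat B$ is thus removed by integration by parts before the error of that estimator is ever considered.

The proof also explains the correction $\widehat C$. It estimates the nonlinear terms of the chain rule for $G(\varphi(s)-\varphi(t))$, where $G(x)=E\psi((u_1+x)/\sigma_u)$. Since $G$ is odd, the first such term is cubic, which is why no correction is required for $\nu\le2$.

## P Appendix: Proofs

Apart from standard facts of analysis and probability, we use only Hoeffding's (1963) inequality: if $X_1,\dots,X_N$ are independent and $|X_i|\le b$, then
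$$P\Big(\Big|\sum_i(X_i-EX_i)\Big|>x\Big)\le2\exp\{-x^2/(2Nb^2)\}.$$

Throughout, $\theta=(a,\sigma)$ ranges over the rectangle
$$\Theta=\{|a|\le\|\varphi\|_\infty+1\}\times[\sigma_u/2,\,2\sigma_u].$$

**Lemma P.1.** *Assume* **C.1** *to* **C.3**, $h\to0$ *and* $nh\to\infty$. *Let $L$ be a Lipschitz function vanishing outside $[-1,1]$. Let $\eta$ be differentiable, with $\eta(x)$, $\eta'(x)$ and $x\eta'(x)$ bounded. Put*
$$S_n(t,\theta)=\frac1{nh}\sum_{i=1}^nL\Big(\frac{t-t_i}h\Big)\,\eta\Big(\frac{y_i-a}\sigma\Big),\qquad g_\theta(s)=E\,\eta\Big(\frac{u_1+\varphi(s)-a}\sigma\Big),$$
*and $M_n=ES_n$. Then, uniformly in $(t,\theta)\in[h,1-h]\times\Theta$,*

*(a)* $S_n(t,\theta)-M_n(t,\theta)=O\big(\sqrt{\log n/(nh)}\big)$ *almost surely;*

*(b)* $M_n(t,\theta)=\int L(v)\,g_\theta(t-hv)\,dv+O\big(n^{1-\delta}+(nh)^{-1}\big)$.

PROOF. For large $n$, every cell $[t_{i-1},t_i]$ has length between $1/(2n)$ and $2/n$. Hence only $O(nh)$ cells meet $[t-h,t+h]$.

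(a) For fixed $(t,\theta)$, $S_n$ is a sum of $O(nh)$ independent terms of size $O(1/(nh))$. By Hoeffding's inequality, there is a constant $A$, not depending on $(t,\theta)$, such that for large $n$
$$P\Big(|S_n-M_n|>A\sqrt{\log n/(nh)}\Big)\le2n^{-11}.$$
Take a grid of mesh $n^{-3}$ in $[h,1-h]\times\Theta$, with $O(n^9)$ points. The union bound and the Borel–Cantelli lemma give (a) on the grid.

With $x=(y-a)/\sigma$, the derivatives of $\eta(x)$ in $a$ and $\sigma$ are $-\eta'(x)/\sigma$ and $-x\eta'(x)/\sigma$, which are bounded. So $S_n$ and $M_n$ are Lipschitz in $(t,\theta)$, with a nonrandom constant $O(h^{-2})=O(n^2)$. Moving to the nearest grid point therefore changes them by $O(1/n)$, and (a) follows.

(b) The function $f(s)=L((t-s)/h)\,g_\theta(s)$ is bounded and has Lipschitz constant $O(1/h)$. By **C.1**,
$$\Big|\frac{f(t_i)}n-\int_{t_{i-1}}^{t_i}f(s)\,ds\Big|\le|f(t_i)|\,O(n^{-\delta})+O\Big(\frac1{n^2h}\Big),\qquad1\le i\le n+1.\tag{P.1}$$
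The left side vanishes for all but $O(nh)$ indices, and $f(t_{n+1})=f(1)=0$. Sum over $i$, divide by $h$ and substitute $s=t-hv$. □

**Proof of Theorem 3.1.** Write $U\approx V$ when $\sup_{t\in\mathcal I}|U-V|\xrightarrow{a.s.}0$. Let $\widehat\theta=(\widehat\varphi_{\rm R}(t),\widehat\sigma_u)$ and $\theta_t=(\varphi(t),\sigma_u)$. By **C.6** and **C.10**, $\widehat\theta\approx\theta_t$. In particular, almost surely, $\widehat\theta\in\Theta$ for all $t\in\mathcal I$ once $n$ is large. Since Lemma P.1 is uniform in $\theta$, it may be evaluated at $\widehat\theta$.

Take $L=K^{(\nu)}$ and $\eta=\psi$, so that $\widehat B(t)=h^{-\nu}S_n(t,\widehat\theta)$. By **C.7** and $n^{\delta-1}h^\nu\to\infty$, the errors in the lemma are $o(h^\nu)$. By **C.3**, **C.9** and dominated convergence, $g_\theta^{(\nu)}(s)$ exists and is continuous, hence uniformly continuous, in $(s,\theta)\in[0,1]\times\Theta$. Integrating by parts $\nu$ times and using $\int K=1$, we get
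$$\widehat B(t)\approx h^{-\nu}\int K^{(\nu)}(v)\,g_{\widehat\theta}(t-hv)\,dv=\int K(v)\,g^{(\nu)}_{\widehat\theta}(t-hv)\,dv\approx g^{(\nu)}_{\theta_t}(t).\tag{P.2}$$
The same argument with $L=K_0$, $\eta=\psi^{(j)}$ and no integration by parts gives
$$\widehat\lambda_j(t)\approx\lambda_j(\sigma_u),\qquad1\le j\le\nu.\tag{P.3}$$

We now compute the limit in (P.2). For any $\sigma>0$, the function $G(x)=E\psi((u_1+x)/\sigma)$ is odd by **C.2** and **C.8**, and $G^{(j)}(0)=\lambda_j(\sigma)/\sigma^j$. Hence, as $s\to t$,
$$g_{(\varphi(t),\sigma)}(s)=G(\varphi(s)-\varphi(t))=\sum_{\substack{1\le j\le\nu\\ j\text{ odd}}}\frac{\lambda_j(\sigma)}{j!\,\sigma^j}\,[\varphi(s)-\varphi(t)]^j+o(|s-t|^\nu).$$
Two $C^\nu$ functions that differ by $o(|s-t|^\nu)$ have the same $\nu$-th derivative at $t$, so
$$g^{(\nu)}_{(\varphi(t),\sigma)}(t)=\frac{\lambda_1(\sigma)}\sigma\,\varphi^{(\nu)}(t)+\sum_{\substack{3\le j\le\nu\\ j\text{ odd}}}\frac{\lambda_j(\sigma)}{j!\,\sigma^j}\,H_j(\nu,t).\tag{P.4}$$

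By (2) and **C.5**, $\widehat H_j\approx H_j$ for $j\ge3$. Together with (P.3) and **C.10**, this shows that the last sum, at $\sigma=\sigma_u$, is $\approx\widehat C(t)$. Therefore
$$\widehat B(t)-\widehat C(t)\approx\frac{\lambda_1(\sigma_u)}{\sigma_u}\,\varphi^{(\nu)}(t).$$
Multiplying by $\widehat\sigma_u/\widehat\lambda_1(t)\approx\sigma_u/\lambda_1(\sigma_u)$ completes the proof. □

**Remark P.1.** The proof also covers kernels for which $K^{(\nu)}$ and $K_0$ are Lipschitz only on $[-1,1]$, with jumps at $\pm1$. Such jumps affect a bounded number of summands, both in the passage to the grid and in (P.1). They cost $O(1/(nh))$ in each part of Lemma P.1.

**Proof of Theorem 4.1.** Let $a_0=\varphi(t)$, $\widehat\theta=(\widehat a,\widehat\sigma)=(\widehat\varphi_{\rm R}(t),\widehat\sigma_u)$ and $m=\min(k,\nu+\ell)$. Then $\widehat\theta\in\Theta$ with probability tending to one. Write $U\doteq V$ when $c_n(U-V)\xrightarrow{p}0$.

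By **N.6**, $n^{-1/3}\le h\le n^{-1/(2k+1)}$ for large $n$. It follows from **N.4**, **N.6** and **N.7**(b) that each of
$$\sqrt{\frac{\log n}{nh}},\qquad|\widehat a-a_0|,\qquad h^\ell,\qquad h^{m-\nu},\qquad\frac1{nh^{\nu+1}},\qquad n^{1-\delta}h^{-\nu}\big(h+|\widehat a-a_0|\big)$$
is $\doteq0$. The last of these dominates $n^{1-\delta}$.

*Reduction to a centered sum.* Take first $L=K_0$ and $\eta=\psi^{(j)}$, with $1\le j\le\nu$. By **N.2** and **N.7**(a), $g_\theta$ has $\ell$ derivatives, bounded near $t$ uniformly in $\theta$. Lemma P.1, Taylor's formula and **N.1** give
$$\widehat\lambda_j(t)\doteq g_{\widehat\theta}(t)\doteq\lambda_j(\widehat\sigma),$$
where the last step uses that $\psi^{(j)}$ is Lipschitz.

From now on take $L=K^{(\nu)}$ and $\eta=\psi$, and put $Z_n(\theta)=\sqrt{nh}\,(S_n-M_n)(t,\theta)$. Then
$$\widehat B(t)=c_n^{-1}Z_n(\widehat\theta)+h^{-\nu}M_n(t,\widehat\theta).$$
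Since $E\psi(u_1/\sigma)=0$, we have $f(t_i)=O(h+|a-a_0|)$ in (P.1). So the term $n^{1-\delta}$ in Lemma P.1(b) may be multiplied by this factor. Moreover, $g_\theta$ has $m$ derivatives, bounded near $t$ uniformly in $\theta$, and $g^{(\nu)}_\theta(t)$ is Lipschitz in $a$. Integration by parts, Taylor's formula and **N.1** now give
$$h^{-\nu}M_n(t,\widehat\theta)\doteq\int K(v)\,g_{\widehat\theta}^{(\nu)}(t-hv)\,dv\doteq g^{(\nu)}_{\widehat\theta}(t)\doteq g^{(\nu)}_{(a_0,\widehat\sigma)}(t).$$
By (P.4) at $\sigma=\widehat\sigma$ and **N.3**, the right side is $\doteq\widehat\lambda_1(t)\varphi^{(\nu)}(t)/\widehat\sigma+\widehat C(t)$. Hence
$$c_n\big(\widehat\varphi_{\rm R}^{(\nu)}(t,h)-\varphi^{(\nu)}(t)\big)=\frac{\widehat\sigma}{\widehat\lambda_1(t)}\big(Z_n(\widehat\theta)+o_p(1)\big),\tag{P.5}$$
and $\widehat\sigma/\widehat\lambda_1(t)\xrightarrow{p}\sigma_u/\lambda_1(\sigma_u)$.

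*Removal of the preliminary estimators.* Lemma P.1(a) with $\eta=\psi'$ gives $\sup_\Theta|\partial_aZ_n|=O(\sqrt{\log n})$ almost surely. By **N.4**, $Z_n(\widehat a,\widehat\sigma)-Z_n(a_0,\widehat\sigma)\xrightarrow{p}0$. For the scale, the Cauchy–Schwarz inequality gives, when $\widehat\theta\in\Theta$,
$$|Z_n(a_0,\widehat\sigma)-Z_n(a_0,\sigma_u)|^2\le|\widehat\sigma-\sigma_u|\int_{\sigma_u/2}^{2\sigma_u}\big(\partial_\sigma Z_n(a_0,\sigma)\big)^2\,d\sigma.$$
As $x\psi'(x)$ is bounded, $\partial_\sigma Z_n$ is a sum of $O(nh)$ independent centered terms of size $O((nh)^{-1/2})$. The integral thus has bounded expectation, and the right side tends to zero in probability by **N.5**.

*The limit.* The variable $Z_n(a_0,\sigma_u)$ is also a sum of independent centered terms of size $O((nh)^{-1/2})$. Uniformly over $|t_i-t|\le h$, the variance of $\psi((y_i-a_0)/\sigma_u)$ tends to $E\psi^2(u_1/\sigma_u)$. By Lemma P.1(b) with $L=(K^{(\nu)})^2$ and $\eta=1$,
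$$\operatorname{Var}Z_n(a_0,\sigma_u)\to E\psi^2(u_1/\sigma_u)\int\big(K^{(\nu)}\big)^2.$$
Lindeberg's theorem and (P.5) finish the proof. □

**Proof of the claims in Example 4.1.** The function $q=(vK)'$ is even, is not identically zero and has integral zero. So $p_n$ is, for large $n$, a density on $[0,1]$, and the design is symmetric about $t=1/2$. The spacings are $1/n+O(h/n)$, which gives **C.1** with $\delta=6/5$.

Only **N.4** needs further checking. The estimator $\widehat a=\widehat\varphi_{\rm R}(t)$ is the root of the strictly decreasing function $a\mapsto S_n(t,(a,1))$, with $L=K$ and $\eta=\psi$. At $a_0$ this function has mean zero, by symmetry, and variance $O(1/(nh))$. By Lemma P.1, almost surely its slope is bounded away from zero on $[a_0-1,a_0+1]$ for large $n$. Hence $\widehat a-a_0=O_p((nh)^{-1/2})$, which is also $o_p(h)$.

In the proof of Theorem 4.1, condition **N.7**(b) served only to control the error in Lemma P.1(b). For the present design, comparing $f(t_i)/(n+1)$ with $\int_{t_{i-1}}^{t_i}fp_n$, as in (P.1), gives instead
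$$M_n(t,\theta)=\int L(v)\,g_\theta(t-hv)\,(1+hq(v))\,dv+O\big((nh)^{-1}\big).$$
The proof is then unchanged except for the terms containing $q$. Write $\lambda_1=\lambda_1(1)>0$. For $\eta=\psi$ we have $g_{\widehat\theta}(t-hv)=-\lambda_1hv+o_p(h)$, and for $\eta=\psi'$ we have $g_{\widehat\theta}(t-hv)=\lambda_1+o_p(1)$, both uniformly in $|v|\le1$. So the terms containing $q$ add
$$-h\lambda_1\int vK'(v)q(v)\,dv+o_p(h)\ \text{ to }\widehat B(t),\qquad h\lambda_1\int K(v)q(v)\,dv+o_p(h)\ \text{ to }\widehat\lambda_1(t).$$
Since $\varphi'=1$ and $c_n=1/h$, the right side of (P.5) gains the term $-\int(vK'+K)\,q+o_p(1)=-\int q^2+o_p(1)$. □
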